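# On the Undecidability of Second-Order Conditions in Problems with Regular Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study whether no-gap second-order conditions can be verified when the control is subject to inequality constraints. Consider integral quadratic forms with constant rational coefficients on the cone of nonnegative controls. The interval and the (sufficiently large) dimension are fixed, and the strengthened Legendre condition holds on this cone. We prove that no always terminating algorithm accepts all positive definite forms and rejects all forms that take a negative value. For linear systems with the initial state on a given ray and the identity as Legendre matrix, nonnegativity on all intervals $[0,T]$ is undecidable. Finally, we consider linear-quadratic problems with positively linearly independent mixed constraints. For an extremal with one break, at which the Pontryagin function has finitely many additional minimizers, no always terminating algorithm distinguishes a strong minimum with quadratic growth from a second-order descent.

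**Keywords** Broken extremal · Critical cone · Quadratic form · Jacobi condition · Mixed constraints · Undecidability

**Mathematics Subject Classification** 49K15 · 49N10 · 03D35

## 1 Introduction

The second-order theory of optimal control has two parts. The first finds a quadratic form and a critical cone such that nonnegativity of the form is necessary for a minimum and positive definiteness is sufficient. The second reduces the sign of this form to a finite computation, as the theory of conjugate points does in the calculus of variations.

The first part is well developed. Milyutin and Osmolovskii [2] treated broken extremals, and Osmolovskii [3, 4] admitted mixed inequality constraints with linearly independent gradients. For mixed equality constraints, he gave in [1] a short derivation of the form by a change of time.

The second part is well developed when the variations fill a subspace. Jacobi and Riccati tests for broken and bang-bang extremals can be found in [2, 5]. Agrachev and Beschastnyi [6] constructed Jacobi curves over spaces of two-sided variations, and Agrachev and Motta [7] recently obtained conjugate point tests for piecewise regular extremals.

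Less is known when an inequality is active with a zero multiplier, so that the critical cone is not a subspace. The Riccati tests of Maurer and Pickenhain [8] and Zeidan [9] then work on a larger set of variations and are only sufficient. Dmitruk [10] and Loewen and Zheng [11] extended the notion of a conjugate point to problems with inequalities, but these extensions do not give a finite procedure for pointwise constraints. Another difficulty appears when the Pontryagin function has more than two minimizers at a break. Poggiolini and Spadini [12] studied a double switching by means of finite-dimensional subproblems.

The paper [1] raises three questions in this direction. Its introduction asks how the sign of a quadratic form on the critical cone is to be checked. Its last section proposes to treat positively linearly independent mixed inequalities, and asks which form corresponds to a switching at the final time.

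We show that, in the presence of inequalities, the second part of the theory cannot be completed.

- For forms with constant rational coefficients on the cone $\dot x\ge0$, $x(0)=0$, in a fixed large dimension, *no decidable condition lies between positive definiteness and nonnegativity* (Theorem 2.1 and Corollary 2.1). This holds under the strengthened Legendre condition on the cone of controls. Thus every terminating test errs on some nondegenerate form, however it treats the borderline ones.
- If the Legendre matrix is the identity and the initial state ranges over a ray, it is undecidable whether the form ever loses nonnegativity as the interval grows (Theorem 2.2). The case of a positive definite Legendre matrix on a *fixed* interval is not settled here.
- Under positive linear independence, the first phenomenon already occurs at a single break with finitely many minimizers of the Pontryagin function (Theorem 4.1). It does so although linear independence and strict complementarity hold along the extremal and its quadratic form is positive definite. The same is true for a switching at the final time.

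These results do not contradict the no-gap theorems. They concern the possibility of verifying their hypotheses.

The closest earlier result known to us is finite-dimensional. Murty and Kabadi [13] proved that testing nonnegativity of a quadratic form on an orthant is co-NP-complete; that problem is, of course, decidable. Undecidability is known for reachability and stability of piecewise affine systems [14, 17]. From that literature we borrow the alternation of two registers (Branicky [15]), the compression of an infinite computation into finite time (Asarin and Maler [16]), and the use of a scaling coordinate (cf. [17]). The additional difficulty here is that a quadratic form only penalizes violations of the simulated dynamics, and late violations are arbitrarily cheap. We overcome it by a Hardy-type estimate whose constant does not depend on the length of the computation.

Section 2 states the results for a sign constraint on the control, and Sect. 3 proves them. Section 4 deals with broken extremals.

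## 2 The Simplest Problem with a Sign Constraint on the Control

We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the norm of $L^p$. Vector inequalities are understood componentwise. Consider the problem

$$\min\ \Omega(x):=\int_0^1\big(\langle Ru,u\rangle+2\langle Sx,u\rangle+\langle Qx,x\rangle\big)\,dt,\qquad \dot x=u\ge0,\quad x(0)=0, \tag{1}$$

where $R,S,Q$ are constant $n\times n$ matrices, and $R,Q$ are symmetric.

The zero process is an extremal, and the gradients of the control constraints are linearly independent. The quadratic form of this extremal is $2\Omega$, and its critical cone is

$$\mathcal K:=\{x\in W^{1,2}:\ x(0)=0,\ u=\dot x\ge0\ \text{a.e.}\}.$$

By homogeneity and the density of bounded controls, zero is a weak minimum iff $\Omega\ge0$ on $\mathcal K$. In that case it is a global minimum.

We call $\Omega$ *positive definite* if $\Omega(x)\ge c\|u\|_2^2$ on $\mathcal K$ for some $c>0$, and *indefinite* if it takes a negative value on $\mathcal K$. Up to a positive factor, positive definiteness implies the *strengthened Legendre condition*

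$$\langle Ru,u\rangle\ge\|u\|^2\quad\text{for all }u\ge0. \tag{2}$$

For comparison, we first record what Jacobi's theory gives without the constraint.

**Proposition 2.1** *Let the constraint $u\ge0$ be removed, let $R,S,Q$ be rational, and let $R$ be positive definite. Then both nonnegativity and positive definiteness of $\Omega$ are decidable.*

*Proof* The kernel of $\Omega$ consists of the solutions of
$$p=R\dot x+Sx,\qquad \dot p=S^*\dot x+Qx,\qquad x(0)=0,\quad p(1)=0.$$
Its dimension $\nu$ is the corank of a block of $e^{\mathcal H}$, where $\mathcal H$ is a rational matrix. The minors of this block are sums $\sum\beta_ie^{\alpha_i}$ with computable algebraic $\alpha_i,\beta_i$. Hence $\nu$ is computable, by the Lindemann–Weierstrass theorem.

In the scalar product $\int\langle Ru,v\rangle dt$, the form is the identity plus an integral operator with an explicit piecewise linear kernel. Its min-max values $\lambda_1\le\lambda_2\le\dots$ can therefore be computed to any accuracy. Exactly one of the inequalities $\lambda_1<0$ and $\lambda_{\nu+1}>0$ holds, and a finite accuracy reveals which. The second means that $\Omega\ge0$. Positive definiteness means, in addition, that $\nu=0$. □

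Two disjoint sets of integers are *recursively inseparable* if no decidable set contains the first and misses the second. Such sets are necessarily infinite.

**Theorem 2.1** *There exist recursively inseparable sets $I_+,I_-$ of positive integers, a dimension $n$, and a family of forms $\Omega_\eta$, $0\le\eta\le1$, of type (1) with the following properties. The coefficients of $\Omega_\eta$ are rational polynomials in $\eta$ of degree at most two, and condition (2) holds. For $\eta=1/(k+1)$:*

(a) *if $k\in I_+$, then $\Omega_\eta$ is positive definite;*

(b) *if $k\in I_-$, then $\Omega_\eta$ is indefinite;*

(c) *for all other positive integers $k$, $\Omega_\eta$ is nonnegative on $\mathcal K$ and vanishes at a nonzero element of $\mathcal K$.*

Fix this $n$. By a *criterion* we mean any property of forms satisfying (2) that holds for all positive definite forms and fails for all indefinite ones. Positive definiteness, nonnegativity, and weak or strong minimality of the zero process are examples.

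**Corollary 2.1**

(a) *No criterion is decidable for forms with rational coefficients.*

(b) *For any criterion, the set of $\eta\in[0,1]$ for which $\Omega_\eta$ satisfies it has infinitely many connected components.*

(c) *There is no computable function $\nu(k)$ such that, for all $k\in I_-$, the form $\Omega_{1/(k+1)}$ is negative at some step control $u\ge0$ with at most $\nu(k)$ steps.*

*Proof* A decidable criterion would separate $I_+$ from $I_-$. This proves (a). The set in (b) contains one sequence tending to zero and omits another. Finally, the existence of a step control with a given number of steps and a negative value of the form is decidable by Tarski's theorem. A function as in (c) would thus make $I_-$ decidable. □

By (b), no criterion is definable in an o-minimal structure [21], even on bounded sets of coefficients. In particular, no criterion can be written as a finite formula involving real quantifiers, polynomials and analytic functions restricted to compact boxes.

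The matrix $R$ in Theorem 2.1 is only required to be positive on the cone of controls. The next theorem concerns $R=I$ and intervals of arbitrary length.

**Theorem 2.2** *There exist rational matrices $A,B,S,Q$ for which the following question about a rational vector $x^0$ is undecidable. Is the form*
$$\Omega_T=\int_0^T\big(\|u\|^2+2\langle Sx,u\rangle+\langle Qx,x\rangle\big)\,dt$$
*nonnegative, for every $T>0$, on the cone*
$$\dot x=Ax+Bu,\qquad u\ge0,\qquad x(0)\in\{\theta x^0:\theta\ge0\}\,?$$

## 3 Proofs for Problems with a Sign Constraint

### 3.1 A Counter Machine as a Nonexpansive Map

A two-counter machine has states $1,\dots,N$ and configurations $c=(q,c_1,c_2)$, where $q$ is a state and $c_1,c_2$ are nonnegative integers. A nonterminal state has either one rule, which increases a counter by one, or two rules. In the latter case, one rule applies when a specified counter is zero. The other applies when this counter is positive, and decreases it by one. Each rule prescribes the next state.

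Our machine has two terminal states, called *stop* and *gain*. Each has one rule, which changes nothing. Let $I_+$ and $I_-$ be the sets of $k\ge1$ for which the computation from $c^0=(1,k,0)$ reaches stop and gain, respectively.

There is a partial recursive function with values in $\{0,1\}$ that has no total recursive extension [18]. Every partial recursive function is computed by a two-counter machine, with an integer $m$ coded as $2^m$ [19]. Hence we can fix the machine so that $I_+$ and $I_-$ are recursively inseparable.

A configuration $c$ will be represented by positive multiples of $(1,c)$ in the space of vectors $a=(a_0,a_1,a_2,a_3)$. To a rule $j$ of a state $q$ we assign the polyhedral cone $D_j$ defined by $a_0\ge0$ and $a_1=qa_0$. If the rule requires the counter stored in $a_i$ to be zero, we add the condition $a_i=0$. If it requires this counter to be positive, we add $a_i\ge a_0$.

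Let $\delta_j\in\mathbb Z^4$ be the increment of $(1,c)$ under rule $j$, so that $|\delta_j|\le N$. Set
$$F_ja:=\lambda(a+a_0\delta_j),\qquad \lambda:=\frac1{(N+1)(2N+1)}.$$
Clearly, $|F_ja|\le|a|/2$.

**Lemma 3.1** *Let $a\in D_i$ and $a'\in D_j$. Then*
$$a_0\le(N+1)|a-a'|\quad\text{if }i\ne j, \tag{3}$$
$$|F_ia-F_ja'|\le|a-a'|. \tag{4}$$

*Proof* If the rules belong to states $q\ne q'$, then
$$a_0\le|q-q'|a_0\le|a_1-a_1'|+q'|a_0-a_0'|.$$
If they are the two rules of one state, then one of $a_0,a_0'$ is at most $|a-a'|$, and so $a_0\le2|a-a'|$. This proves (3). Next,
$$|F_ia-F_ja'|\le\lambda\big(|a-a'|+a_0|\delta_i-\delta_j|+N|a_0-a_0'|\big).$$
The middle term vanishes for $i=j$ and is at most $2N(N+1)|a-a'|$ otherwise. This gives (4). □

Put $\eta=1/(k+1)$, and let $c^0,c^1,\dots$ be the computation with input $k$. Define
$$a^l:=\tfrac12\eta\lambda^l(1,c^l),\qquad\text{so that}\quad a^0=\tfrac12(\eta,\eta,1-\eta,0).$$
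If rule $j$ is applied at step $l$, then $a^l\in D_j$ and $a^{l+1}=F_ja^l$. Moreover, $|a^l|\le2^{-l-1}$.

### 3.2 A Switched System and the Main Estimate

The state of the system is $y=(a,b,\alpha,\beta)\in\mathbb R^{10}$. It consists of two registers $a,b\in\mathbb R^4$ and their weights $\alpha,\beta$. Put $r:=\alpha+\beta$. A register may be rewritten while its weight is zero. It may receive weight only while it contains the successor of the other register.

A *mode* $i$ consists of a polyhedral cone $C_i$ of states, a polytope $V_i$ of velocities and a linear form $\sigma_i$. The definition of each $C_i$ includes the conditions
$$\alpha\ge0,\quad\beta\ge0,\quad|a|\le r,\quad|b|\le r. \tag{5}$$
In particular, $|y|\le r$ on $C_i$. The modes are as follows.

1. *Writing.* The cone is given by $\beta=0$. The velocities satisfy $\dot a=0$, $|\dot b|\le5$, $(\dot\alpha,\dot\beta)=(-1,0)$. The form $\sigma_i$ is zero.
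2. *Checking rule $j$*, for every rule except that of the stop state. The cone is given by $a\in D_j$, $b=F_ja$. The only velocity is $(0,0,-3,2)$. We set $\sigma_i(y)=b_0$ for the rule of the gain state, and $\sigma_i=0$ otherwise.
3. The mirror images of these modes under the exchange of $(a,\alpha)$ and $(b,\beta)$.

These data are rational and do not depend on $k$.

A *run of length* $T\in[0,1]$ is a measurable choice of modes $i(t)$ together with a Lipschitz function $y(t)$ on $[0,T]$ such that
$$\dot y(t)\in V_{i(t)}\ \text{a.e.},\qquad y(0)=y^0:=(a^0,0,1,0).$$
Along any run, $r=1-t$ and $|\dot y|\le5$. We do not require that $y(t)\in C_{i(t)}$. Instead, we define the *defect* and the *gain* by
$$e(t):=\operatorname{dist}(y(t),C_{i(t)}),\qquad\sigma(t):=\sigma_{i(t)}(y(t)).$$
All distances are taken in the maximum norm.

**Lemma 3.2** *Let $K:=1000(N+1)$.*

(a) *If $k\notin I_+$, there is a run of length $1$ with $e=0$ and $\sigma\ge0$. It is affine, with a constant mode, on each of a sequence of intervals accumulating only at $t=1$. Moreover, $\int\sigma\,dt>0$ iff $k\in I_-$.*

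(b) *If $k\notin I_-$, every run satisfies $\|\sigma\|_p\le K\|e\|_p$ for $p=1,2$.*

(c) *If $k\in I_+$, there is $\gamma=\gamma(k)>0$ such that every run satisfies $\|e\|_1+1-T\ge\gamma$.*

*Proof* (i) To prove (a), put $a^{-1}:=0$. Suppose that, when $r=2^{-l}$, one register contains $a^l$ and has all the weight, while the other contains $a^{l-1}$. This is true for $l=0$.

During the time $2^{-l-2}$, move the second register linearly to $a^{l+1}$ in a writing mode. Its speed is at most $5$. Conditions (5) hold at both ends of this segment, and hence along it. During the next time $2^{-l-2}$, check the rule applied at step $l$. This passes all the weight to the second register and ends at $r=2^{-l-1}$. Induction gives the required run.

(ii) We derive an estimate for arbitrary runs. Let $g:\mathbb R^4\to[0,\infty[$ be $1$-Lipschitz, with $g(a^0)=0$ and
$$g(F_ja)\le g(a)\quad\text{for all }a\in D_j\text{ and every rule }j\text{ except that of stop.} \tag{6}$$
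On the convex cone $\{|y|\le2r\}$, define
$$\Phi(y):=\frac{\alpha g(a)+\beta g(b)}{r},\qquad\Phi(0):=g(0).$$
Along any Lipschitz curve in this cone with $r>0$,
$$\frac{d\Phi}{dt}=\frac\alpha r\,\frac{d g(a)}{dt}+\frac\beta r\,\frac{d g(b)}{dt}+\frac{\beta\dot\alpha-\alpha\dot\beta}{r^2}\,\big(g(a)-g(b)\big). \tag{7}$$
Since $|g(a)-g(b)|\le4r$, the function $\Phi$ is $20$-Lipschitz on the cone. Extend it to $\mathbb R^{10}$ with the same constant.

We claim that $d\Phi/dt\le400\,e/r$ a.e. along every run. If $e\ge r/4$, this follows from $d\Phi/dt\le100$. In general, comparison with a nearest point of $C_{i(t)}$ gives
$$|y|\le r+3e. \tag{8}$$
So if $e<r/4$, then $|y|<2r$ and (7) applies. By symmetry, two cases remain.

In the writing mode, $\dot a=0$, $|\beta|\le e$ and $\beta\dot\alpha-\alpha\dot\beta=-\beta$. Hence $d\Phi/dt\le9e/r$.

In a checking mode, $\dot a=\dot b=0$ and $\beta\dot\alpha-\alpha\dot\beta=-(2r+\beta)\in[-4r,0]$. By (6), $g(a)-g(b)\ge-2e$. Hence $d\Phi/dt\le8e/r$.

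The claim is proved. Since $\Phi(y^0)=0$, it follows that
$$\Phi(y(t))\le400\int_0^t\frac{e(s)}{1-s}\,ds. \tag{9}$$

(iii) Let $k\notin I_-$. Take $g(a):=\inf_{l\ge0}|a-a^l|$, which satisfies (6) by (4).

Let $y'=(a',b',\alpha',\beta')$ belong to the cone $C_i$ of the mode checking the gain rule. Then $b'=\lambda a'$ lies in the cone $D_j$ of this rule, whereas every $a^l$ lies in the cone of another rule. By (6) and (3),
$$g(a')\ge g(b')\ge b_0'/(N+1).$$
Thus $0\le\sigma_i(y')\le(N+1)\Phi(y')$. This inequality also holds for the mirror mode, and trivially for all other modes. Taking for $y'$ a point of $C_{i(t)}$ nearest to $y(t)$ and using (9), we obtain
$$|\sigma(t)|\le e(t)+(N+1)\Big(20e(t)+400\int_0^t\frac{e(s)}{1-s}\,ds\Big).$$
By Hardy's inequality, the $L^p$ norm of the last integral is at most $p\|e\|_p$. This proves (b).

(iv) Let $k\in I_+$, and let $l$ be the first step at which the state is stop. Put
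$$\rho:=\frac{a_0^l}{2(N+1)},\qquad g(a):=\min\{\rho,\,|a-a^0|,\dots,|a-a^l|\}.$$
By (3), the distance from $a^l$ to the cone of any rule other than that of stop is at least $2\rho$. Together with (4), this gives (6). Also, $\Phi(0)=g(0)=\rho$. By (8),
$$\Phi(y(t))\ge\rho-20r-60e(t).$$
Suppose that $T\ge1-\rho/80$. For $\rho/80\le r\le\rho/40$, the last inequality and (9) yield
$$\frac\rho2\le60e(t)+400\cdot\frac{80}{\rho}\,\|e\|_1.$$
Integrating over this interval, we get $\rho^2/160\le460\|e\|_1$. This proves (c). □

### 3.3 Proof of Theorem 2.1

*The form.* For each mode $i$, consider the polytope $(C_i\cap\{r\le1\})\times V_i$. List the vertices of all these polytopes as $(y_j,v_j)$, $j=1,\dots,n$, and let $i(j)$ be the corresponding mode. A vertex shared by several polytopes is listed once for each of them. For $u\in\mathbb R^n$, set
$$m(u):=\sum u_j,\qquad Yu:=\sum u_jy_j,\qquad Wu:=\sum u_jv_j,$$
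$$\zeta(u):=\sum u_j\sigma_{i(j)}(y_j),\qquad\pi(u):=\sum_{i(j)\ne i(l)}u_ju_l.$$
Define
$$E(x):=\int_0^1\Big(m(u)^2-2m(x)m(u)+\pi(u)+\|Yu-m(u)y^0-Wx\|^2\Big)dt,$$
$$\Omega_\eta(x):=2E(x)-\delta\int_0^1\zeta(u)^2dt, \tag{10}$$
where the rational number $\delta\in\,]0,1]$ will be chosen independently of $\eta$. The parameter $\eta$ enters only through $y^0$, which is affine in $\eta$.

Since $0\le\sigma_{i(j)}(y_j)\le1$, all entries of the matrix of $2m^2+2\pi-\delta\zeta^2$ are at least $1$. Hence $R-I$ is the sum of a matrix with nonnegative entries and a positive semidefinite matrix. This proves (2).

*From a critical variation to a run.* Let $x\in\mathcal K$, $x\ne0$. By homogeneity, we may assume that $m(x(1))=1$. Then the first two terms of $E$ integrate to $\int(m(u)-1)^2dt$. Thus $E$ is a sum of three nonnegative integrals. Below, $C$ denotes constants independent of $x$ and $k$.

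At each $t$, choose the first mode $i(t)$ whose vertices carry the largest part $m^*$ of the mass $m=m(u(t))$. Keep these components of $u(t)$, set the others to zero, and divide by $m^*$. Denote the result by $\hat u(t)$. If $m=0$, let $\hat u(t)$ be the unit vector of the first vertex of that mode.

If there are $J$ modes, then $m^*\ge m/J$, and so
$$(m-m^*)^2\le Jm^*(m-m^*)\le J\pi(u).$$
Moreover, $\sum_j|u_j-\hat u_j|\le2(m-m^*)+|m-1|$. Therefore
$$\|u-\hat u\|_2\le C\sqrt E. \tag{11}$$

We have $Y\hat u\in C_{i(t)}$ and $W\hat u\in V_{i(t)}$. Hence $y(t):=y^0+\int_0^tW\hat u\,ds$ is a run of length $1$. Furthermore,
$$y-Y\hat u=\big(m(u)y^0+Wx-Yu\big)+(1-m(u))y^0+Y(u-\hat u)+\int_0^tW(\hat u-u)\,ds.$$
By (11),
$$\|e\|_2\le\|y-Y\hat u\|_2\le C\sqrt E. \tag{12}$$
Since $\zeta(\hat u)=\sigma_{i(t)}(Y\hat u)$, we also have $\|\zeta(u)-\sigma\|_2\le C\sqrt E$.

For $k\notin I_-$, Lemma 3.2(b) now gives $\|\zeta(u)\|_2\le C_1\sqrt E$, with $C_1$ independent of $k$. Fix $\delta\le C_1^{-2}$. Then
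$$\Omega_\eta\ge E\ge0\ \text{ on }\mathcal K\qquad\text{for }k\notin I_-. \tag{13}$$

If $k\in I_+$, then Lemma 3.2(c) and (12) give $E\ge c$ for all normalized $x$, where $c=c(k)>0$. Consequently,
$$\|u\|_2^2\le\int_0^1m(u)^2dt\le1+E\le(1+c^{-1})\,\Omega_\eta(x).$$
This proves (a).

*From a run to a critical variation.* Let $k\notin I_+$, and take the run of Lemma 3.2(a). Write $(y(t),\dot y(t))$ as a convex combination of the vertices of the current mode, with coefficients $u_j(t)$ affine on each interval of the run. Put $x(t)=\int_0^tu\,ds$. Then
$$m(u)=1,\qquad\pi(u)=0,\qquad Yu=y=y^0+Wx.$$
Hence $E(x)=0$ and $\Omega_\eta(x)=-\delta\|\sigma\|_2^2$. This number is negative for $k\in I_-$ and zero otherwise. Together with (13), this proves (b) and (c). □

### 3.4 Proof of Theorem 2.2

Here we use deterministic *reversible* two-counter machines in the sense of Morita [20]. A rule either tests whether a counter is zero or positive, without changing it, or adds $-1$, $0$ or $1$ to a counter. Two different rules with the same source state, or with the same target state, must be complementary tests of one counter. A decrement applies only to a positive counter.

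By [20], every deterministic counter machine can be simulated by such a machine, with a computable coding of the input. We fix one for which it is undecidable whether the computation from a given configuration is infinite.

*An exact simulation.* Write a configuration as $a=(s,c_1,c_2)$, where $s$ is the unit vector indicating the state. Let $\Delta_j$ be the increment of $a$ under rule $j$. Define two indicator vectors:

- $\varphi_j(a)=1$ iff rule $j$ applies to $a$;
- $\varphi_j^-(a)=1$ iff $a$ is in the target state of rule $j$ and satisfies its test, if it has one.

By reversibility, $\varphi^-(a^{l+1})=\varphi(a^l)$ along a computation $a^0,a^1,\dots$.

The affine functions $\ell(a)=1-s_q$ and $\ell(a)=1-s_q+c_i$ take nonnegative integer values on configurations. Each of the above indicators is an integer combination of the indicators of $\{\ell=0\}$. Hence, on configurations,
$$\varphi-\varphi^-=\sum_\ell G_\ell\,\mathbf 1_{\{\ell=0\}}$$
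with integer vectors $G_\ell$. Put $\omega(t)=\frac12\sin t$ and $z_\pm=\max(\pm z,0)$. Consider the Lipschitz system
$$\dot a=\sum_j\Delta_j(\omega-1+b_j)_+,\qquad\dot b=\sum_\ell G_\ell\,(-\omega-\ell(a))_+, \tag{14}$$
with $a(0)=a^0$ and $b(0)=\varphi(a^0)$.

Suppose that a rule applies to $a^0$. On $[0,\pi]$, the vector $b$ is constant and $a$ moves along the segment from $a^0$ to $a^1$. Indeed, $\int_0^\pi\omega\,dt=1$, and all functions $\ell$ are nonnegative on this segment. On $[\pi,2\pi]$, the vector $a$ is constant and $b$ moves along the segment from $\varphi(a^0)$ to $\varphi(a^1)$, on which $b_j\le1$. By induction, $1-\sum_jb_j(t)$ vanishes identically iff the computation is infinite.

Adjoin $1,\omega,\dot\omega$ to the state. Then (14) takes the positively homogeneous form
$$\dot X=A_0X+B_0(LX)_+,\qquad X(0)=x^0,$$
and $1-\sum b_j=\langle h,X\rangle$. All the data are rational, and only $x^0$ depends on the input.

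*The form.* Choose rational numbers $\kappa\ge1+\|A_0\|+\|B_0\|\|L\|$ and $\delta>0$ with $\delta\|h\|^2\|B_0\|^2\le1$. For $u=(v,w)\ge0$, set
$$\dot x=(A_0-\kappa I)x+B_0v,$$
$$\Omega_T=\int_0^T\big(\|v\|^2+\|w\|^2-2\langle v-w,Lx\rangle+\|Lx\|^2-\delta\langle h,x\rangle^2\big)dt.$$
With $p=Lx$, the sum of the first four terms equals
$$\|v-p_+\|^2+\|w-p_-\|^2+2\langle v,p_-\rangle+2\langle w,p_+\rangle. \tag{15}$$
It vanishes on the admissible process $x=e^{-\kappa t}X(t)$, $v=p_+$, $w=p_-$. If the computation is finite, this process gives $\Omega_T<0$ for large $T$.

Let the computation be infinite, and take any admissible process with $x(0)=\theta x^0$. Put $d=x-\theta e^{-\kappa t}X$. Then $d(0)=0$ and
$$\frac12\frac{d}{dt}\|d\|^2\le-\|d\|^2+\|B_0\|\,\|d\|\,\|v-p_+\|.$$
Hence $\|d\|_2\le\|B_0\|\,\|v-p_+\|_2$. Since $\langle h,x\rangle=\langle h,d\rangle$, formula (15) gives $\Omega_T\ge0$. □

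## 4 Broken Extremals in Problems with Positively Linearly Independent Mixed Constraints

### 4.1 Main Result

Mixed constraints $g(t,x,u)=0$, $\varphi(t,x,u)\le0$ are *positively linearly independent* at a point if $g_u$ has full row rank there and some $\bar u$ satisfies $g_u\bar u=0$ and $\varphi_{iu}\bar u<0$ for all active $i$. We use the number $D(H)$ and the quadratic form $\Omega_\Theta$ of a broken extremal in the sense of [1, 3].

In Sect. 2, the constraints were active with zero multipliers. We now show that strict complementarity along the extremal does not remove the obstruction.

**Theorem 4.1** *There is a family of problems $P_\eta$, $0\le\eta\le1$, on $[-1,1]$ with a quadratic cost $\mathcal J$ and with linear dynamics, initial conditions and mixed constraints. The coefficients are rational, except that those of the initial conditions are rational affine functions of $\eta$. The problems have a common extremal $w^0$, with state $x^0$, such that:*

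(i) *the mixed constraints are positively linearly independent wherever they hold;*

(ii) *the control of $w^0$ is piecewise affine with one jump, at $t=0$; along $w^0$, including the one-sided limits at $0$, the gradients of the active constraints are linearly independent, the multipliers are unique up to a factor, and strict complementarity holds;*

(iii) *the Pontryagin function has one minimizer for $t\ne0$ and finitely many for $t=0$; moreover, $D(H)>0$, and $\Omega_\Theta$ is positive definite on the critical cone.*

*For $\eta=1/(k+1)$ and the sets $I_\pm$ of Theorem 2.1, the following holds.*

(a) *If $k\in I_+$, there is $c>0$ such that $\mathcal J(w)-\mathcal J(w^0)\ge c\|x-x^0\|_\infty^2$ for all admissible $w$.*

(b) *If $k\in I_-$, there are $c>0$ and admissible processes $w_\theta$, for small $\theta>0$, with $\|x_\theta-x^0\|_\infty=O(\theta)$ and $\mathcal J(w_\theta)=\mathcal J(w^0)-c\theta^2$. Their controls are uniformly bounded and agree with that of $w^0$ outside $[-\theta/2,\theta/2]$.*

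*Consequently, no algorithm that terminates for every $k$ accepts all cases (a) and rejects all cases (b).*

### 4.2 Proof

*The problem.* Let $j=1,\dots,n'$ number the pairs $(i(j),v_j)$, where $i(j)$ is a mode from Sect. 3.2 and $v_j$ is a vertex of $V_{i(j)}$. Add two indices $-$ and $+$. The state is $x=(z,\theta,y)\in\mathbb R^{12}$, and the controls are $u=(u_-,u_+,u_1,\dots,u_{n'})$ and $s\in\mathbb R$. Put
$$\ell_-:=t,\qquad\ell_+:=-t,\qquad\ell_j:=-\frac\theta2+2K\operatorname{dist}(y,C_{i(j)})-\sigma_{i(j)}(y).$$
By linear programming duality, each $\ell_j$ is the maximum of finitely many rational linear forms. With $M:=40K+24$, problem $P_\eta$ reads
$$\min\ \mathcal J:=\frac{\theta(-1)^2}4+\int_{-1}^1\big(s+M(1-\|u\|^2)\big)dt,$$
$$\dot z=u_+-u_-,\quad\dot\theta=0,\quad\dot y=\sum_{j=1}^{n'}u_jv_j,\qquad z(-1)=1,\quad y(-1)=\theta(-1)y^0,$$
$$u\ge0,\qquad\sum_ju_j=1,\qquad s\ge\ell_j-3(1-u_j)\quad(j=-,+,1,\dots,n'). \tag{16}$$
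Each of the last inequalities stands for finitely many linear ones.

The process $w^0$ is given by $z=|t|$, $\theta=0$, $y=0$ and $s=-|t|$, with $u_-=1$ for $t<0$ and $u_+=1$ for $t>0$.

*Properties (i)–(iii).* For (i), move $u$ towards the barycentre of the simplex and increase $s$ fast enough.

Along $w^0$, the active constraints are the equality, the inequalities $u_j\ge0$ for the vanishing components, and one inequality for $s$. They do not involve $x$, and their gradients form a basis of the control space. Since the right end is free, the adjoint variable is zero. With the cost multiplier equal to $1$, the active inequality for $s$ has multiplier $1$, and the other active inequalities have multiplier $2M-3>0$.

On the simplex, $1-\|u\|^2\ge1-\max_ju_j$. Hence, if $u_j$ is a largest component,
$$H=s+M(1-\|u\|^2)\ge\ell_j+(M-3)(1-u_j). \tag{17}$$
Along $x^0$ we have $\ell_1=\dots=\ell_{n'}=0$. Thus the minimum of $H$ is $-|t|$. For $t\ne0$ it is attained only at the control of $w^0$. For $t=0$ it is attained exactly at the vertices of the simplex, with $s=0$. Also, $D(H)=-\frac d{dt}(\ell_+-\ell_-)=2$.

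By strict complementarity, critical variations have zero control component. They are determined by the variation $\bar\theta$ and the shift $\xi$ of the break, and
$$\Omega_\Theta=\bar\theta^2/2+2\xi^2.$$
This proves (ii) and (iii).

*Proof of (a).* Take an admissible process. Let $j(t)$ be the first index of a largest component of $u(t)$, and put $\mu:=\int(1-u_{j(t)})dt\le2$. Let $\hat y$ be the trajectory with the same initial value that corresponds to the vertex $j(t)$ of the simplex. Then $|y-\hat y|\le10\mu$. Each $\ell_j$ is $(2K+1)$-Lipschitz in $y$. By (17) and the choice of $M$,
$$\mathcal J\ge\hat{\mathcal J}+\mu,\qquad\hat{\mathcal J}:=\frac{\theta^2}4+\int_{-1}^1\ell_{j(t)}(t,\theta,\hat y)\,dt. \tag{18}$$

Let $G$ be the set of times at which $j(t)\in\{1,\dots,n'\}$. Let $G'$ be the set at which $j(t)\in\{-,+\}$ differs from the index used by $w^0$. Denote their measures by $T$ and $T'$. On $G$, let $e$ and $\sigma$ be the defect and the gain of $\hat y$. Then
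$$\hat{\mathcal J}-\mathcal J(w^0)=\frac{\theta^2}4-\frac{\theta T}2+\int_G|t|\,dt+2\int_{G'}|t|\,dt+\int_G(2Ke-\sigma)\,dt. \tag{19}$$
Since $\int_G|t|dt\ge T^2/4$, and similarly for $G'$, the first four terms sum to at least $(T-\theta)^2/4+T'^2/2$.

We have $d\hat y/dt=0$ outside $G$. Thus $\hat y$ is a Lipschitz function of the new time
$$\tau(t):=\operatorname{meas}(G\cap[-1,t]),$$
and $r=\theta-\tau$. Where $r\le0$, estimate (8) gives $\sigma\le3e$, so that $2Ke-\sigma\ge0$. In particular, the last integral in (19) is nonnegative when $\theta\le0$.

Let $\theta>0$. Take the part $\tau\le\min(T,\theta)$ of the trajectory and divide both time and state by $\theta$. The result is a run of length $\min(T/\theta,1)$; denote its defect by $\tilde e$. By Lemma 3.2(b), the last integral in (19) is at least $K\theta^2\|\tilde e\|_1$. By Lemma 3.2(c), either $\|\tilde e\|_1\ge\gamma/2$ or $\theta-T\ge\gamma\theta/2$.

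For either sign of $\theta$, we conclude that
$$\mathcal J-\mathcal J(w^0)\ge c(\theta^2+T^2+T'^2)+\mu.$$
Since $\|x-x^0\|_\infty\le C(|\theta|+T+T'+\mu)$, assertion (a) follows.

*Proof of (b).* The run of Lemma 3.2(a) has $\int_0^1(2Ke-\sigma)dt<0$. Replace it on a short final interval by a motion with one vertex velocity. On the finitely many remaining intervals, approximate its velocity by a fast alternation of vertices of the current $V_i$. The integrand is continuous in $y$ for each mode. We therefore obtain a run of length $1$ with finitely many pieces, each with a vertex velocity, and with
$$\int_0^1(2Ke-\sigma)dt=-c<0.$$
Multiply its time and state by $\theta$, and place it on $G=[-\theta/2,\theta/2]$. Use there the corresponding vertices of the simplex and $s=\ell_{j(t)}$. Elsewhere, use the control of $w^0$. For small $\theta$, all constraints (16) hold. Formula (19) gives $\mathcal J-\mathcal J(w^0)=-c\theta^2$. □

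### 4.3 Switching at the Final Time and the Role of Linear Independence

Consider the same problem on $[-1,0]$, with $\theta^2/2$ in place of $\theta^2/4$ and $-\theta$ in place of $-\theta/2$. The control of $w^0$ now has no jump, and the additional minimizers of $H$ appear only at the final time. We have $\int_G|t|dt\ge T^2/2$, with equality for $G=[-T,0]$. So the proof applies with $(T-\theta)^2/2$ in place of $(T-\theta)^2/4$, and assertions (a) and (b) remain true, with the interval $[-\theta,0]$ in (b). Thus, under positive linear independence, a switching at the final time admits no terminating no-gap test either.

The construction depends on the failure of linear independence at the additional minimizers. Suppose that each $\ell_j$ were a single linear form, and consider $\hat{\mathcal J}$ on piecewise constant vertex controls. Fix $\theta$, an index $j$, the total duration of its arcs and the durations of all other arcs. The terms quadratic in the durations of the arcs with index $j$ sum to a constant times the square of their total duration. Hence $\hat{\mathcal J}$ is affine in these durations, and all but one of these arcs can be removed without increasing it.

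Repeating this for every index reduces the minimization of $\hat{\mathcal J}$ to finitely many finite-dimensional quadratic programs, so that its sign is decidable. This rearrangement idea is taken from Haim-Kislev's work on polytopes [22].

## 5 Conclusions and Perspectives

For an unconstrained form with constant rational coefficients and a positive definite Legendre matrix, Jacobi's theory decides the sign of the form. We have shown that this property is lost under the constraint $u\ge0$, when the Legendre condition is required only on the cone of controls. Under positive linear independence, terminating no-gap tests already fail because of one instant at which the Pontryagin function has several minimizers. In both cases, an arbitrary computation fits into the second-order term of the cost, and estimate (9) prevents inexact computations from lowering it. Every terminating sufficient test for these classes of problems must therefore miss some minima with quadratic growth.

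Several questions remain open.

1. Is the sign of the form (1) decidable when $R$ is positive definite on the whole space? The extremals then solve a Lipschitz conewise linear system, whose switchings cannot accumulate [23]. The construction of Sect. 3.2 is therefore unavailable.
2. What is the least $n$ for which Corollary 2.1 holds? Our dimension is large, and we have made no attempt to reduce it.
3. Does a terminating no-gap test exist for linear-quadratic problems satisfying (i)–(iii) of Theorem 4.1, if the Pontryagin function has only three minimizers at the break?
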